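# On the Bias of Hamiltonian Monte Carlo with History-Dependent Stochastic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo (HMC) with step size $\eta$ and an unbiased gradient estimator of bounded variance has Wasserstein bias $O(\eta^{1/2})$ (Zou & Gu, 2021). This guarantee allows the estimator to depend on the history of the run. For Langevin algorithms with bounded noise, the square root is now known to be an artifact of the analysis. We ask whether history dependence has a price in HMC, and show that it does. Two standard estimators each give bias $O(\eta)$, yet switching between them at a stopping time can give Wasserstein bias $\Theta(\eta^{1/2})$ and destroy convergence in total variation. Posterior means obey a different law: for generalized linear models with Lipschitz gradients, their worst-case bias is exactly $\Theta(\eta^{3/4})$ in every dimension. More generally, for $C^s$ observables and losses with $C^\beta$ second derivatives, $\beta\neq1/2$, the sharp exponent is $\frac12\min\{s,\beta+\frac32\}$. The exponent $3/4$ comes from the turning points of Hamiltonian trajectories.

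## 1. Introduction

HMC samples from $\pi\propto e^{-f}$ by drawing a Gaussian momentum and following Hamilton's equation
$$\dot q=p,\qquad \dot p=-\nabla f(q) \tag{1.1}$$
for a fixed time. When $f=\sum_{i=1}^nf_i$ is a sum over many observations, $\nabla f$ is replaced by an unbiased estimate. Common choices are the mini-batch gradient (SG), the control variate gradient (CVG; Baker et al., 2019), SVRG (Johnson & Zhang, 2013) and SAGA (Defazio et al., 2014).

Zou & Gu (2021) analyzed all four at once. For smooth and strongly convex $f$, they proved that unbiasedness and a variance bound along the trajectory imply a bias of $O(\eta^{1/2})$ in 2-Wasserstein distance. Since SVRG and SAGA store old gradients, this framework has to admit estimators with memory. It therefore also admits any rule that chooses the batch size, the snapshot time or the estimator from what has happened so far.

Mean-zero noise of size $\eta^{1/2}$ usually has an effect of size $\eta$, and Paulin & Whalley (2026a;b) recently confirmed this for Langevin algorithms. HMC differs from those algorithms in that its Gaussian randomness is drawn *before* the trajectory. An estimator with memory can see that randomness and react to it. This raises the following question.

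> *How much accuracy can HMC lose because an unbiased, bounded-noise gradient estimator depends on the past?*

Our contributions are as follows.

- **Memory costs a square root.** Memoryless estimators have Wasserstein bias $O(\eta)$ (Theorem 5.3). On a standard Gaussian target, switching from SG to CVG at a stopping time gives Wasserstein bias of order $\eta^{1/2}$, and can drive the total variation error to one as $\eta\to0$ (Theorem 6.1). Langevin dynamics suffers no such loss (Proposition 5.4).
- **Posterior means have exponent 3/4.** For generalized linear models (GLMs) with Lipschitz gradients, every bounded-noise unbiased estimator has bias $O(\eta^{3/4})$ on smooth observables, and the noise term is dimension-free (Theorem 5.1). This rate is attained (Theorem 6.2). We also find the sharp exponent for other degrees of smoothness (Corollary 6.3).
- **The square root is not sharp for means in any fixed dimension.** For an arbitrary smooth and strongly convex potential on $\mathbb R^d$, smooth observables have bias $O(\eta^{1/2+1/(5d+10)})$ (Theorem 5.2). We do not determine the sharp exponent for this larger class when $d\ge2$.

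**Notation.** We write $|\cdot|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change from line to line. For a Lipschitz path $u$, let $\|u\|_*=\|u\|_\infty+\|\dot u\|_\infty$. For $s\in[0,2]$, let $d_s(\nu,\pi)=\sup_\phi|\mathbb E_\nu\phi-\mathbb E_\pi\phi|$, where the supremum is over the following observables.

- If $s\le1$, those with $|\phi(x)-\phi(y)|\le|x-y|^s$.
- If $s>1$, those with $|\nabla\phi|\le1$ and $|\nabla\phi(x)-\nabla\phi(y)|\le|x-y|^{s-1}$.

Thus $d_0$ is total variation, $d_1=\mathcal W_1$, and $d_2$ bounds the error of the mean.

## 2. Additional Related Work

### 2.1. Existing Bias Bounds

For stochastic gradient HMC, Zou & Gu (2021) and Gouraud et al. (2025) give bounds of order $\eta^{1/2}$. For Langevin algorithms, first-order bounds on smooth observables are classical when $f$ has several bounded derivatives (Chen et al., 2015; Vollmer et al., 2016). Lu et al. (2025) obtain such bounds for underdamped schemes, including SVRG and SAGA variants.

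The closest recent work is that of Paulin & Whalley (2026a;b). They prove first-order Wasserstein bounds for underdamped and overdamped Langevin algorithms with memoryless noise. In the overdamped case their rate is $O(\eta)$ with four moments and $O(\eta^{1/2})$ with two. The noise in our lower bounds takes only the values $0$ and $\pm\sigma$, so heavy tails play no role in them.

Chen et al. (2026) reach high accuracy from stochastic gradients by rejection sampling. Our lower bounds concern unadjusted HMC and do not apply to such methods.

### 2.2. Comparison between Langevin Dynamics and HMC

Table 1 summarizes the rates.

*Table 1. Worst-case bias caused by bounded gradient noise, as the step size $\eta\to0$.*

| Algorithm | Memory | Error measure | Bias | Source |
|---|---|---|---|---|
| Langevin | no | Wasserstein | $O(\eta)$ | Paulin & Whalley (2026a;b) |
| HMC | yes | Wasserstein, mean | $O(\eta^{1/2})$ | Zou & Gu (2021) |
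| Overdamped Langevin | yes | Wasserstein | $O(\eta)$ | Proposition 5.4 |
| HMC | no | Wasserstein | $O(\eta)$ | Theorem 5.3 |
| HMC | yes | total variation | $\Theta(1)$ | Corollary 6.3 |
| HMC | yes | Wasserstein | $\Theta(\eta^{1/2})$ | Corollary 6.3 |
| HMC | yes | mean (GLMs) | $\Theta(\eta^{3/4})$ | Corollary 6.3 |

Several of our tools are borrowed. Lemma A.1 is a linear version of the contraction estimate of Chen & Vempala (2019). Theorem 5.3 and Proposition 5.4 absorb gradient noise into a Gaussian, following Paulin & Whalley (2026a;b) and Das et al. (2023). Separating slow from fast velocities to gain half a derivative is the idea behind velocity averaging (Golse et al., 1988), and Champagnat & Jabin (2010) use related averaging along Hamiltonian flows with rough forces. Our lower bounds combine stochastic rounding with stationary phase.

## 3. HMC with History-Dependent Stochastic Gradients

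We study the algorithm of Zou & Gu (2021) without modification.

**Algorithm 1** Stochastic gradient HMC

1. **Input:** step size $\eta$, number of leapfrog steps $K$, number of trajectories $T$, initial point $x^{(0)}$.
2. **For** $m=0,\dots,T-1$:
   - Set $q_0=x^{(m)}$ and draw $p_0\sim N(0,I)$ independently of the past.
   - For $k=0,\dots,K-1$, obtain estimates $g_k$ of $\nabla f(q_k)$ and $g_{k+1/2}$ of $\nabla f(q_{k+1})$, and update
$$q_{k+1}=q_k+\eta p_k-\tfrac{\eta^2}2g_k,\qquad p_{k+1}=p_k-\tfrac\eta2(g_k+g_{k+1/2}).$$
   - Set $x^{(m+1)}=q_K$.
3. **Output:** $x^{(T)}$, whose law we denote by $\mu_T$.

Let $\tau=K\eta$. A trajectory makes $2K$ calls to the estimator. If call $j$ is made at $q_k$, we set $t_j=k\eta$ and write $\zeta_j$ for the estimate minus $\nabla f(q_k)$.

The estimator is *memoryless* if $\zeta_j=\zeta(q_k,\xi_j)$ for a fixed function $\zeta$ and fresh i.i.d. variables $\xi_j$. SG and CVG are memoryless, whereas SVRG and SAGA are not.

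## 4. General Convergence Results

We make three assumptions.

**Assumption 4.1 (Strong convexity).** The potential $f$ is $\mu$-strongly convex.

**Assumption 4.2 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 4.3 (Bounded unbiased noise).** We have $|\zeta_j|\le\sigma$, and $\zeta_j$ has mean zero given everything that happened before call $j$.

Throughout, $\tau\sqrt L\in[1/8,1/4]$, which includes the choice of Zou & Gu (2021). Except in the lower bounds, we rescale and translate so that $L=1$ and $f$ is minimized at $0$. We put
$$\kappa=L/\mu,\qquad\delta=\sigma\sqrt\eta .$$
The noise displaces a trajectory by about $\delta$.

Unbiased noise can shift a mean only through the nonlinearity of the force, which we write as
$$\rho(x,h)=\nabla f(x+h)-\nabla f(x)-\nabla^2f(x)h .$$
It is defined for almost every $x$. Pointwise we know only that $|\rho|\le2|h|$. What matters, however, is its integral along a trajectory.

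**Definition 4.4.** Let $\bar q$ solve (1.1) with initial law $\pi\otimes N(0,I)$. The *averaged nonlinearity* of $f$ is
$$\Psi(r)=\mathbb E\sup_{\|h\|_*\le r}\ \sup_{t\le\tau}\Big|\int_0^t\rho(\bar q(t'),h(t'))\,dt'\Big| .$$

The supremum over paths $h$ lies inside the expectation because an estimator with memory sees the trajectory.

**Theorem 4.5.** Under Assumptions 4.1–4.3, let $\eta\le c/\kappa^2$ and $\delta\le1$, and define
$$\mathcal E_T=e^{-cT/\kappa}\big(|x^{(0)}|+\sqrt{\kappa d}\big)+C\kappa^2\sqrt d\,\eta .$$

(i) We have $\mathcal W_2(\mu_T,\pi)\le\mathcal E_T+C\kappa\delta$. Hence $d_s(\mu_T,\pi)\le(\mathcal E_T+C\kappa\delta)^s$ for $s\le1$.

(ii) Suppose that $\Psi(r)\le\Lambda r^\gamma$ for all $r>0$, with $\gamma\in[1,2]$. Then for $s\in(1,2]$,
$$d_s(\mu_T,\pi)\le\mathcal E_T+C(\kappa\delta)^s+C\kappa\Lambda(\kappa\delta)^\gamma .$$

Part (i) is essentially the theorem of Zou & Gu (2021), and is included because our proof passes through it. Part (ii) is the new statement.

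**Remark 4.6.** Suppose that $|\zeta_j|\le\sigma$ is weakened to $\mathbb E|\zeta_j|^2\le\sigma^2$, which is the assumption of Zou & Gu (2021). Then (ii) holds with its last term replaced by $C\kappa(1+\Lambda)(\kappa\delta)^{2\gamma/(\gamma+1)}$. This still beats the square root whenever $\gamma>1$.

## 5. Application to Specific Potentials and Estimators

### 5.1. Estimators with Arbitrary Memory

We call $f$ a *GLM potential of class $(\beta,\Lambda)$* if
$$f(x)=\tfrac12x^\top Qx+\sum_{i=1}^n\varphi_i(\langle z_i,x\rangle),\qquad|z_i|=1,\qquad\sum_{i=1}^n\|\varphi_i''\|_{C^\beta}\le\Lambda .$$
Here $\|\cdot\|_{C^0}$ is the essential supremum, and $\|\cdot\|_{C^\beta}$ adds the $\beta$-Hölder seminorm when $\beta\in(0,1]$.

If each loss is $(L/n)$-smooth, as Zou & Gu (2021) assume of their components, then $f$ has class $(0,1)$ in our units. This covers logistic, Huber and squared hinge losses. Every one-dimensional potential satisfying Assumption 4.2 also has class $(0,1)$.

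**Theorem 5.1.** In the setting of Theorem 4.5, let $f$ be a GLM potential of class $(\beta,\Lambda)$ with $\beta\ne1/2$. Then
$$\Psi(r)\le C_\beta\Lambda r^{\min\{\beta+3/2,\,2\}} .$$
In particular, for class $(0,1)$,
$$d_2(\mu_T,\pi)\le\mathcal E_T+C\kappa^3\sigma^{3/2}\eta^{3/4}.$$

**Complexity.** Fix $\kappa$. Making the bias of the mean at most $\epsilon$ takes $\widetilde O(\sigma^2\epsilon^{-4/3}+\sqrt d/\epsilon)$ leapfrog steps, however the estimator is adapted. The Wasserstein bound requires $\widetilde O(\sigma^2\epsilon^{-2}+\sqrt d/\epsilon)$.

**Theorem 5.2.** In the setting of Theorem 4.5, every potential satisfies $\Psi(r)\le Cr^{1+2/(5d+10)}$. Consequently,
$$d_2(\mu_T,\pi)\le\mathcal E_T+C\kappa^3(\sigma^2\eta)^{\frac12+\frac1{5d+10}} .$$

### 5.2. When the Bias Is of First Order

The next two results show that the slow rates need both memory and Hamiltonian dynamics.

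**Theorem 5.3.** Under Assumptions 4.1 and 4.2, consider a memoryless unbiased estimator with
$$|\zeta(q,\xi)|\le\sigma(q),\qquad\mathbb E_\xi|\zeta(q,\xi)-\zeta(q',\xi)|^2\le|q-q'|^2 .$$
Let $\bar\sigma^4=\mathbb E_\pi\sigma(q)^4$. If $\eta\le c/\kappa^2$, then
$$\mathcal W_2(\mu_T,\pi)\le e^{-cT/\kappa}\big(|x^{(0)}|+\sqrt{\kappa d}\big)+C\kappa\big(\bar\sigma^2+\sqrt{\kappa d}\big)\eta .$$

**Gradient complexity of SG-HMC and CVG-HMC.** Use the scaling of Zou & Gu (2021): $L,\mu\asymp n$, components that are $(L/n)$-smooth, fixed $d$, and target error $\epsilon/\sqrt n$. Take batch size one.

- If the component gradients at the mode are bounded, SG has $\bar\sigma^2=O(n)$ after rescaling. Its complexity improves from $\widetilde O(n/\epsilon^2)$ to $\widetilde O(n/\epsilon)$.
- With a reference point within $\sqrt{d/\mu}$ of the mode, CVG has $\bar\sigma^2=O(1)$. Its complexity after set-up improves from $\widetilde O(1/\epsilon^2)$ to $\widetilde O(1/\epsilon)$.

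**Proposition 5.4.** Under Assumptions 4.1–4.3, let $x_{k+1}=x_k-\eta g_k+\sqrt{2\eta}Z_k$ with $\eta\le1$, where $Z_k\sim N(0,I)$ is independent of $g_k$ and the past. Let $x_k'$ be the full-gradient chain with the same initial point. Then the laws of $x_k$ and $x'_k$ are within $\sqrt\kappa\,\sigma^2\eta$ in $\mathcal W_2$, for every $k$.

## 6. Matching Lower Bounds

Let $d=1$, $\mu=1/2$ and $L=3/2$, which differs from the previous normalization by a fixed rescaling. Split $f$ into the two components $\frac12f(x)\pm\frac12\sigma x$. With batch size one, SG returns $f'(x)\pm\sigma$ with a fair sign, and CVG returns $f'(x)$ exactly. By Theorem 5.3, each of them alone has bias $O(\eta)$.

Algorithm 2 uses SG until a forecast $S$ of the position at a later time $t_*$ reaches a lattice. It then uses CVG for the rest of the trajectory.

**Algorithm 2** Switching estimator

1. **Parameters:** a lattice $\mathcal Z$ of spacing $2\pi\ell$, a set $\mathcal G\subseteq\mathbb R^2$, and a time $t_*=t_*(q_0,p_0)\in[\tau/2,\tau]$ defined on $\mathcal G$.
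2. If $(q_0,p_0)\notin\mathcal G$, use CVG for the whole trajectory.
3. Otherwise set $S=q_0\cos t_*+p_0\sin t_*$. At call $j$:
   - If $t_j\le\tau/4$ and $\operatorname{dist}(S,\mathcal Z)>\sigma\eta$, use SG and update $S\leftarrow S-\frac\eta2\zeta_j\sin(t_*-t_j)$.
   - Otherwise use CVG.

Each choice is made before the corresponding mini-batch is drawn, so Assumption 4.3 holds.

**Theorem 6.1.** Let $f(x)=x^2/2$ and fix $\sigma>0$. For all sufficiently small $\eta$, there is a switching estimator with
$$\liminf_{T\to\infty}d_s(\mu_T,\pi)\ge c\,\delta^s\qquad\text{for all }s\in[0,2].$$
There are also switching estimators for which $\liminf_Td_0(\mu_T,\pi)\to1$ as $\eta\to0$.

**Theorem 6.2.** Fix $\sigma>0$, $\beta\in[0,1/2)$ and a sufficiently small $a>0$. For all sufficiently small $\eta$, there are $\ell\asymp\delta$ and a switching estimator such that, for
$$f(x)=\tfrac12x^2+a\ell^{2+\beta}\sin(x/\ell),$$
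we have
$$\liminf_{T\to\infty}\big|\mathbb Ex^{(T)}-\mathbb E_\pi x\big|\ge c\,a\,\delta^{\beta+3/2}.$$

This potential depends on $\eta$, but it always has class $(\beta,3a)$. Both examples extend to $\mathbb R^d$ by adding independent Gaussian coordinates. Combining them with Theorems 4.5 and 5.1 gives the exact rates.

**Corollary 6.3.** Fix $d\ge1$, $\kappa\ge3$, $\sigma,\Lambda>0$, $s\in[0,2]$ and $\beta\in[0,1]\setminus\{1/2\}$. As $\eta\to0$,
$$\sup\ \limsup_{T\to\infty}d_s(\mu_T,\pi)=\Theta\Big(\eta^{\frac12\min\{s,\ \beta+3/2\}}\Big).$$
The supremum is over GLM potentials of class $(\beta,\Lambda)$ and estimators satisfying Assumptions 4.1–4.3. For $s\le1$ the same rate holds without the GLM restriction.

The exponent $3/4$ has a simple explanation. A Lipschitz force can carry a ripple whose wavelength and amplitude are both of order $\delta$. A moving particle averages the ripple out, except near a turning point, where it stays within one wavelength for a time $\delta^{1/2}$. Noise of size $\delta$ is just enough to select the phase of the ripple there. The resulting impulse is $\delta^{3/2}=\sigma^{3/2}\eta^{3/4}$.

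## 7. Conclusion and Future Work

Unbiasedness and bounded noise do not determine the accuracy of stochastic gradient HMC. With history dependence, the worst-case exponents are $0$ in total variation, $1/2$ in Wasserstein distance, and $3/4$ for the posterior mean of a GLM. For GLMs, Hölder exponent $1/2$ of the second derivative is the threshold for first-order accuracy of means.

Two questions remain open. For arbitrary potentials in dimension $d\ge2$, we only locate the exponent of the mean in $[\frac12+\frac1{5d+10},\frac34]$. For GLMs under a second-moment bound alone, we only locate it in $[\frac35,\frac34]$.

## A. Proof of the Main Results

We first state two lemmas. All lemmas are proved in Appendix D.

**Lemma A.1.** Let $\tau\le1/4$, and let $H(t)$ be measurable and symmetric with $\kappa^{-1}I\preceq H(t)\preceq I$. Suppose that a Lipschitz path $u$ satisfies
$$\dot u(t)=-\int_0^tHu\,dt'+R(t)\quad\text{a.e. on }[0,\tau]. \tag{A.1}$$
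Then $\|u\|_*\le2(|u(0)|+\|R\|_\infty)$. Moreover $u(\tau)=Ju(0)+\mathcal LR$, where the linear maps $J$ and $\mathcal L$ depend only on $H$ and satisfy
$$\|J\|\le1-\tau^2/(4\kappa),\qquad|\mathcal LR|\le2\|R\|_\infty .$$

We call $R$ the *forcing*. The lemma also applies to differences of nonlinear trajectories, because $\nabla f(x)-\nabla f(y)=H(x-y)$ for some such matrix $H$. To see this, average the Hessian over the segment, mollifying $f$ and passing to a limit if necessary.

**Lemma A.2.** Let $q(t)$ interpolate $q_0,\dots,q_K$ linearly, and let $M(t)=-\frac\eta2\sum_{t_j\le t}\zeta_j$. If $\eta\le1/8$, then
$$\dot q(t)=p_0-\int_0^t\nabla f(q)\,dt'+M(t)+D(t), \tag{A.2}$$
where $\|D\|_\infty\le8\eta(|q_0|+|p_0|+\|M\|_\infty)$.

*Proof of Theorem 4.5.* Draw $\bar x^{(0)}\sim\pi$ independently of the algorithm. From this point we run two further chains, using the algorithm's momenta.

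- The chain $\bar x^{(m)}$ is exact HMC, with trajectories $\bar q$. It is stationary.
- The chain $\tilde x^{(m)}$ has trajectories $\tilde q$ that solve (A.2) with $D=0$ and with the same realized $M$ as the algorithm.

Let $\mathcal R$ be the $\sigma$-field generated by $\bar x^{(0)}$ and all the momenta. The point $\bar x^{(0)}$ and the future momenta are jointly independent of the run up to and including a given call. Hence the $\zeta_j$ remain martingale differences conditionally on $\mathcal R$. By the maximal Azuma–Hoeffding inequality,
$$\mathbb E[\zeta_j\mid\mathcal R]=0,\qquad\mathbb E\big[\|M\|_\infty^4\mid\mathcal R\big]\le(C\delta)^4. \tag{A.3}$$

**Step 1: size of the perturbation.** The path $e=\tilde q-\bar q$ solves (A.1) with forcing $M$. Therefore $e^{(m)}=\tilde x^{(m)}-\bar x^{(m)}$ satisfies
$$|e^{(m+1)}|\le\Big(1-\frac1{256\kappa}\Big)|e^{(m)}|+2\|M\|_\infty,\qquad e^{(0)}=0.$$
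By (A.3) and Minkowski's inequality, on every trajectory
$$\mathbb E\big[\|e\|_*^4\mid\mathcal R\big]\le r_0^4,\qquad r_0=C\kappa\delta. \tag{A.4}$$

**Step 2: discretization.** The path $q-\tilde q$ has forcing $D$. Since $\mathbb E_\pi\langle x,\nabla f(x)\rangle=d$, we have $\mathbb E_\pi|x|^2\le\kappa d$. Let $\Delta_m=\|x^{(m)}-\tilde x^{(m)}\|_{L^2}$. Lemmas A.1 and A.2 give
$$\Delta_{m+1}\le\Big(1-\frac1{256\kappa}+16\eta\Big)\Delta_m+C\kappa\sqrt d\,\eta .$$
Hence $\Delta_T\le\mathcal E_T$. Together with (A.4), this proves (i).

**Step 3: conditional mean of the perturbation.** The path $e$ also solves (A.1) with $H=\nabla^2f(\bar q)$ and forcing $M-R$, where
$$R(t)=\int_0^t\rho(\bar q,e)\,dt'.$$
This Hessian exists almost surely for almost every $t$, because $\bar q(t)\sim\pi$. The corresponding maps $J$ and $\mathcal L$ are $\mathcal R$-measurable, so $\mathbb E[\mathcal LM\mid\mathcal R]=0$. Thus $b_m=\mathbb E[e^{(m)}\mid\mathcal R]$ satisfies
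$$\mathbb E|b_{m+1}|\le\Big(1-\frac1{256\kappa}\Big)\mathbb E|b_m|+2\,\mathbb E\|R\|_\infty .$$

The supremum in Definition 4.4 is $\mathcal R$-measurable. By (A.4), $\mathbb P(\|e\|_*>2^{i-1}r_0\mid\mathcal R)\le16^{1-i}$. Splitting according to the dyadic size of $\|e\|_*$, we get
$$\mathbb E\|R\|_\infty\le\Psi(r_0)+\sum_{i\ge1}16^{1-i}\Psi(2^ir_0)\le C\Lambda r_0^\gamma. \tag{A.5}$$
It follows that $\mathbb E|b_T|\le C\kappa\Lambda r_0^\gamma$.

**Step 4: smooth observables.** Let $\phi$ be admissible for $d_s$ with $s>1$. Since $\bar x^{(T)}\sim\pi$ is $\mathcal R$-measurable, Taylor's formula gives
$$|\mathbb E\phi(x^{(T)})-\mathbb E_\pi\phi|\le\Delta_T+\big|\mathbb E\langle\nabla\phi(\bar x^{(T)}),b_T\rangle\big|+\mathbb E|e^{(T)}|^s .$$
Steps 1–3 bound the three terms, which proves (ii). □

*Proof of Remark 4.6.* Doob's inequality replaces (A.4) by $\mathbb E\|e\|_*^2\le r_0^2$. Since $\|R\|_\infty\le\|e\|_*$, we can replace (A.5) by $\mathbb E\|R\|_\infty\le\Psi(r)+r_0^2/r$ for any $r>0$. Take $r=r_0^{2/(\gamma+1)}$. The other steps are unchanged. □

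## B. Proof of Theorems in Section 5

### B.1. Proof of Theorem 5.1

The following lemma treats a single loss.

**Lemma B.1.** Let $|z|=1$ and $y=\langle z,\bar q\rangle$, with $\bar q$ as in Definition 4.4. Let $\psi'$ be $\Gamma$-Lipschitz, and put $\rho_\psi(y,h)=\psi'(y+h)-\psi'(y)-\psi''(y)h$. If $|\rho_\psi|\le P$ whenever $|h|\le r$, then
$$\mathbb E\sup_{\|h\|_*\le r}\sup_{t\le\tau}\Big|\int_0^t\rho_\psi(y,h)\,dt'\Big|\le Cr\sqrt{\Gamma P}.$$

*Proof of Theorem 5.1.* The quadratic term does not contribute to $\rho$, so
$$\rho(x,h)=\sum_iz_i\,\rho_{\varphi_i}(\langle z_i,x\rangle,\langle z_i,h\rangle).$$
It suffices to treat one loss $\varphi$ with $\|\varphi''\|_{C^\beta}\le1$. The case $r\ge1$ follows from $|\rho_\varphi|\le2r$, so let $r<1$.

If $\beta=0$, Lemma B.1 with $\Gamma=1$ and $P=2r$ gives $Cr^{3/2}$.

If $\beta>0$, let $\lambda_k=2^kr$ for $k=0,\dots,N$, with $\lambda_N\in[1,2)$. Let $\varphi^{[k]}$ be the mollification of $\varphi$ at scale $\lambda_k$, and decompose
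$$\varphi=(\varphi-\varphi^{[0]})+\sum_{k=0}^N\psi_k,\qquad\psi_k=\varphi^{[k]}-\varphi^{[k+1]}\ \ (k<N),\qquad\psi_N=\varphi^{[N]}.$$
For the first term we may take $\Gamma=Cr^\beta$ and $P=Cr^{1+\beta}$. For the others, $|\psi_k''|\le C\lambda_k^\beta$ and $|\psi_k'''|\le C\lambda_k^{\beta-1}$, so we may take $\Gamma=C\lambda_k^\beta$ and $P=C\lambda_k^{\beta-1}r^2$. Lemma B.1 bounds the total by
$$Cr^{\beta+3/2}+Cr^2\sum_{k=0}^N\lambda_k^{\beta-1/2}\le C_\beta r^{\min\{\beta+3/2,\,2\}}.$$
Theorem 4.5(ii) gives the bound on $d_2$. □

### B.2. Proof of Theorem 5.2

Since $\Psi(r)\le r$, we may assume that $\nu:=3r^{2/(5d+10)}\le1$.

**A fixed displacement.** Fix a vector $h$ with $|h|\le r$. The function
$$G(x)=f(x+h)-f(x)-\langle\nabla f(x),h\rangle$$
satisfies $|G|\le r^2/2$ and $\nabla G=\rho(\cdot,h)$ almost everywhere.

Fix $\bar q(0)$ and let $p$ be the initial momentum. From $\bar q(t)=\bar q(0)+tp-\int_0^t(t-t')\nabla f(\bar q)\,dt'$, the map $p\mapsto\bar q(t)-tp$ is $t^3$-Lipschitz. In particular, $p\mapsto\bar q(t)$ is bi-Lipschitz. The chain rule therefore holds almost everywhere and gives
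$$\big|\nabla_p[G(\bar q(t))]-t\rho(\bar q(t),h)\big|\le2rt^3 .$$

Gaussian integration by parts gives $|\mathbb E_p\nabla_p[G(\bar q(t))]|=|\mathbb E_p[pG(\bar q(t))]|\le r^2$. Using also $|\rho|\le2r$, we obtain
$$\big|\mathbb E[\rho(\bar q(t),h)\mid\bar q(0)]\big|\le2r\big(\sqrt{r/t}+t^2\big).$$

Divide $[0,\tau]$ into equal intervals $I$ of length $w\asymp r^{1/5}$. By stationarity,
$$\mathbb E\Big|\int_I\rho(\bar q,h)\,dt\Big|^2\le Cw^2r^2\big(\sqrt{r/w}+w^2\big)\le C\big(wr^{6/5}\big)^2 .$$

**A net.** Cover the ball of radius $r$ by a $\nu r$-net with at most $(3/\nu)^d$ points. On each interval $I$, a path with $\|h\|_*\le r$ stays within $(\nu+w)r$ of one net point. Moreover $\rho$ is 2-Lipschitz in $h$, and an incomplete last interval contributes at most $2rw$.

Bounding the maximum over the net by the root of the sum of squares gives
$$\Psi(r)\le Cr\big(\nu+w+(3/\nu)^{d/2}r^{1/5}\big)\le Cr^{1+2/(5d+10)} .$$
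Theorem 4.5(ii) completes the proof. □

### B.3. Proof of Theorem 5.3 and Proposition 5.4

Both proofs use a simple case of the Gaussian convolution inequalities of Paulin & Whalley (2026a).

**Lemma B.2.** Let $X$ be centered with $|X|\le b$, and let $Z\sim N(0,I)$ be independent of $X$. Then $\mathcal W_2(\operatorname{Law}(Z+X),N(0,I))\le\sqrt2\,b^2$.

*Proof of Theorem 5.3.* We construct a process $(\bar q,\bar p)$ whose law is $\pi\otimes N(0,I)$ at all times. It shares the algorithm's momentum refreshments and follows (1.1) between calls.

At call $j$, we first add $-\frac\eta2\zeta(\bar q,\xi_j)$ to $\bar p$. Conditionally on $\bar q$, we then transport the law of the result optimally to $N(0,I)$. This is where memorylessness is used: given $\bar q$, the momentum is Gaussian and independent of the kick. By Lemma B.2, the transport displacement $w_j$ satisfies $\|w_j\|_{L^2}\le\eta^2\bar\sigma^2$.

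Let $\bar M(t)$ be the sum of the kicks applied to $\bar p$ up to time $t$. Then $e=q-\bar q$ solves (A.1) with forcing
$$R=M-\bar M+D-\sum_{t_j\le t}w_j .$$
Doob's inequality gives $\mathbb E\|M-\bar M\|_\infty^2\le\eta\,\mathbb E\|e\|_*^2$ and $\mathbb E\|\bar M\|_\infty^2\le\eta\bar\sigma^2$. With Lemma A.2, this yields
$$\big\|\|R\|_\infty\big\|_{L^2}\le C\sqrt\eta\,\big\|\|e\|_*\big\|_{L^2}+C\eta\big(\bar\sigma^2+\sqrt{\kappa d}\big).$$
Substitute $\|e\|_*\le2(|e(0)|+\|R\|_\infty)$ and absorb the term in $R$. Lemma A.1 then gives
$$\|e(\tau)\|_{L^2}\le\Big(1-\frac1{256\kappa}+C\sqrt\eta\Big)\|e(0)\|_{L^2}+C\eta\big(\bar\sigma^2+\sqrt{\kappa d}\big).$$
Iterating over trajectories proves the theorem. □

*Proof of Proposition 5.4.* Conditionally on the past, couple $\sqrt{2\eta}Z_k-\eta\zeta_k$ optimally with $\sqrt{2\eta}Z_k'$, where $Z_k'\sim N(0,I)$. The $Z_k'$ are i.i.d., and we use them to drive $x'$. The difference of the coupled variables has conditional mean zero. By Lemma B.2, its second moment is at most $\sigma^4\eta^3$. Hence
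$$\mathbb E|x_{k+1}-x'_{k+1}|^2\le(1-\eta/\kappa)\,\mathbb E|x_k-x'_k|^2+\sigma^4\eta^3,$$
and the claim follows by iteration. □

## C. Proof of Theorems in Section 6

Consider one trajectory, starting from $(x,p)=(x^{(m)},p_0)$. Define the harmonic paths without and with noise,
$$y_0(t)=x\cos t+p\sin t,\qquad y(t)=y_0(t)-\frac\eta2\sum_{t_j\le t}\zeta_j\sin(t-t_j).$$
The path $y$ solves $\dot y=p-\int_0^ty\,dt'+M$. The final value of $S$ in Algorithm 2 is $y(t_*)$.

By Theorem 4.5(i) and Lemma A.2, applied after rescaling, all sufficiently large $m$ satisfy
$$\mathcal W_2(\mu_m,\pi)\le C(\delta+\eta),\qquad\mathbb E\|D\|_\infty\le C\eta. \tag{C.1}$$
We consider only such $m$. All $o(\cdot)$ terms refer to $\eta\to0$ and are uniform in $m$.

**Lemma C.1.** Conditionally on the past and on $(x,p)\in\mathcal G$,
$$\mathbb P\big(\operatorname{dist}(y(t_*),\mathcal Z)>\sigma\eta\big)\le C\ell^2/\delta^2 .$$

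### C.1. Proof of Theorem 6.1

Take $\mathcal G=\mathbb R^2$, $t_*=\tau$ and $\mathcal Z=2\pi\ell\mathbb Z$. Lemma A.1 gives $|x^{(m+1)}-y(\tau)|\le2\|D\|_\infty$. By Lemma C.1 and (C.1),
$$\mathbb E\cos(x^{(m+1)}/\ell)\ge1-C\ell^2/\delta^2-C(1+\sigma)\eta/\ell .$$
On the other hand, $\mathbb E_\pi\cos(x/\ell)=e^{-1/(2\ell^2)}$.

Choose $\ell=c_1\delta$ with $c_1$ a small absolute constant. For small $\eta$, the two expectations differ by at least $1/2$. The function $\frac12\ell^s\cos(x/\ell)$ is admissible for $d_s$, which proves the first claim.

For the second claim, choose $\ell=\delta\eta^{1/6}$. Then $\cos(x^{(m+1)}/\ell)\to1$ in probability. Under $\pi$, the variable $\cos(x/\ell)$ converges in law to the cosine of a uniform angle, which has no atom. Hence the total variation distance tends to one. □

### C.2. Proof of Theorem 6.2

We use two standard facts about oscillatory integrals (Stein, 1993, Chapter VIII). For every interval $I$ of length at most one and every $\lambda>0$, van der Corput's lemma gives
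$$\Big|\int_I\cos(\lambda\cos t)\,dt\Big|\le C\lambda^{-1/2}. \tag{C.2}$$
If $[-c,c]\subset I\subset[-1,1]$ and $w$ is smooth with uniformly bounded derivatives, stationary phase gives
$$\int_Iw(t)\cos(\lambda\cos t)\,dt=\sqrt{2\pi/\lambda}\;w(0)\cos(\lambda-\pi/4)+O(1/\lambda). \tag{C.3}$$

Write $f'(x)=x+\alpha\cos(x/\ell)$, where $\alpha=a\ell^{1+\beta}$ and $\ell=c_1\delta$. Choose
$$t_*=\arctan(p/x),\qquad\mathcal G=\{x\in[1,2],\ t_*\in[\tau/2,3\tau/4]\},\qquad\mathcal Z=\ell(\pi/4+2\pi\mathbb Z).$$
Let $A=\sqrt{x^2+p^2}$. On $\mathcal G$ we have $y_0(t)=A\cos(t-t_*)$, so $t_*$ is a turning point. Define
$$F(y)=\int_0^\tau\sin(\tau-t)\cos(y(t)/\ell)\,dt,\qquad\omega=\sup_{t\le\tau}\Big|\int_0^t\cos(y/\ell)\,dt'\Big| .$$

**Step 1: response to the ripple.** The path $u=q-y$ solves (A.1) with $H=1$, $u(0)=0$, and forcing
$$-\alpha\int_0^t\cos(y/\ell)\,dt'+R',\qquad\|R'\|_\infty\le a\tau\|u\|_\infty+\|D\|_\infty .$$
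By Lemma A.1 and absorption, $\|u\|_\infty\le C(\alpha\omega+\|D\|_\infty)$. Solving the linear equation explicitly for the first part of the forcing gives
$$|x^{(m+1)}-y(\tau)+\alpha F(y)|\le C(a\alpha\omega+\|D\|_\infty). \tag{C.4}$$

**Step 2: the contribution of the turning point.** By the maximal Azuma–Hoeffding inequality, the event $\mathcal N=\{\|M\|_\infty\le\ell^{3/4}\}$ has probability $1-o(\ell)$. On $\mathcal N$ we have $\|y-y_0\|_*\le2\ell^{3/4}$. We first work on $\mathcal G\cap\mathcal N$.

On $[0,\tau/4]$ we have $\dot y_0\ge c$, and therefore
$$\cos(y/\ell)=\frac\ell{\dot y_0}\frac d{dt}\sin(y/\ell)+O(\ell^{3/4}).$$
Integration by parts shows that this interval contributes $O(\ell^{3/4})$ to both $F(y)$ and $\omega$.

After time $\tau/4$ there is no noise, so $y(t)=S\cos(t-t_*)+V\sin(t-t_*)$, where $S=y(t_*)$ and $|S-A|+|V|\le2\ell^{3/4}$. Equivalently,
$$y(t)=A'\cos(t-t_*'),\qquad A'=S+O(\ell^{3/2}),\qquad t_*'=t_*+O(\ell^{3/4}).$$
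Put $B=\sqrt{2\pi/A}\,\sin(\tau-t_*)$, which lies in $[c,C]$. Formula (C.3) gives
$$F(y)=\sqrt\ell\,\big[B\cos(S/\ell-\pi/4)+o(1)\big],\qquad F(y_0)=\sqrt\ell\,\big[B\cos(A/\ell-\pi/4)+o(1)\big]. \tag{C.5}$$

Formula (C.2) gives $\omega\le C\sqrt\ell$ on $\mathcal G\cap\mathcal N$. Outside $\mathcal G$ we have $y=y_0$, and (C.2) gives $\omega\le C\sqrt{\ell/|p|}$. Since $\omega\le1$ always and $\mathbb E|p|^{-1/2}<\infty$,
$$\mathbb E\,\omega\le C\sqrt\ell. \tag{C.6}$$

**Step 3: the estimator selects the phase.** Integrating over the Gaussian $p$,
$$|\mathbb EF(y_0)|\le\int_0^\tau e^{-\sin^2t/(2\ell^2)}\,dt\le C\ell .$$
By Lemma C.1, on $\mathcal G$ we have $\cos(S/\ell-\pi/4)=1-o(1)$, except with probability $Cc_1^2$. Since $y=y_0$ outside $\mathcal G$, (C.5) yields
$$\mathbb EF(y)\ge\sqrt\ell\,\Big(c\,\mathbb E\big[\mathbf 1_{\mathcal G}\,(1-\cos(A/\ell-\pi/4))\big]-Cc_1^2-o(1)\Big).$$

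By (C.1), $\mathbb P(x\in[1,2])\ge c$. Given such an $x$, the law of $A$ restricted to $\mathcal G$ has density at least $c$ on the interval $[x/\cos(\tau/2),\,x/\cos(3\tau/4)]$, whose length is at least $c$. For small $\ell$, the expectation on the right is therefore at least $c$. Fixing $c_1$ small enough gives
$$\mathbb EF(y)\ge c\sqrt\ell. \tag{C.7}$$

**Step 4: the bias of the mean.** The momentum and the noise are centered, so $\mathbb Ey(\tau)=\cos\tau\;\mathbb Ex^{(m)}$. Combining (C.1), (C.4), (C.6) and (C.7),
$$\mathbb Ex^{(m+1)}\le\cos\tau\;\mathbb Ex^{(m)}-(c-Ca)\alpha\sqrt\ell+C\eta .$$
Because $\beta<1/2$, we have $\eta=o(\alpha\sqrt\ell)$. For small $a$, it follows that
$$\limsup_{T\to\infty}\mathbb Ex^{(T)}\le-c\,\alpha\sqrt\ell .$$

Finally, the identity $\mathbb E_\pi f'=0$ and one integration by parts give
$$\mathbb E_\pi x=-\alpha\,\mathbb E_\pi\cos(x/\ell)=-\alpha\ell\,\mathbb E_\pi[f'(x)\sin(x/\ell)]=O(\alpha\ell).$$
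The bias is therefore at least $c\alpha\sqrt\ell$, which is of order $a\delta^{\beta+3/2}$. □

## D. Proof of Lemmas in Appendices A–C

### D.1. Proof of Lemma A.1

Adding the inequalities
$$\|u\|_\infty\le|u(0)|+\tau\|\dot u\|_\infty,\qquad\|\dot u\|_\infty\le\tau\|u\|_\infty+\|R\|_\infty$$
proves the first bound. Linearity gives the decomposition and the bound on $\mathcal L$.

To bound $J$, take $R=0$ and write $u_0=u(0)$. Put $E=\int_0^\tau(\tau-t)\langle u,Hu\rangle\,dt$. Since $|Hu|^2\le\langle u,Hu\rangle$, the Cauchy–Schwarz inequality gives
$$\|u-u_0\|_\infty\le\int_0^\tau(\tau-t)|Hu|\,dt\le\tau\sqrt{E/2}.$$
Consequently,
$$\langle u_0,u(\tau)-u_0\rangle=-E+\int_0^\tau(\tau-t)\langle u-u_0,Hu\rangle\,dt\le-E+\tau^2E/2,$$
and so $|u(\tau)|^2\le|u_0|^2-(2-\frac32\tau^2)E$.

We also have $\|u-u_0\|_\infty\le\|u\|_\infty/32$, which implies $|u(t)|\ge\frac{30}{31}|u_0|$. Hence $E\ge\frac{\tau^2}{2\kappa}(\frac{30}{31})^2|u_0|^2$. It follows that $|u(\tau)|^2\le(1-\frac{\tau^2}{2\kappa})|u_0|^2$, which gives the bound on $J$. □

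### D.2. Proof of Lemma A.2

For $t\in(k\eta,(k+1)\eta)$, the leapfrog updates give
$$\dot q(t)=p_0-\frac\eta2\nabla f(q_0)-\eta\sum_{i=1}^k\nabla f(q_i)+M(t).$$
The subtracted gradient terms equal the trapezoidal sum for $\int_0^{k\eta}\nabla f(q)\,dt'$ plus $\frac\eta2\nabla f(q_k)$. Since $\nabla f$ is 1-Lipschitz and vanishes at the origin,
$$\|D\|_\infty\le\tau\eta\|\dot q\|_\infty+\tfrac32\eta\|q\|_\infty\le2\eta\|q\|_* .$$
Lemma A.1 with $u=q$ gives $\|q\|_*\le2(|q_0|+|p_0|+\|M\|_\infty+\|D\|_\infty)$. Substituting this and using $\eta\le1/8$ proves the claim. □

### D.3. Proof of Lemma B.1

Each $y(t)$ has a density. Hence, almost surely, $\psi'$ is differentiable at $y(t)$ for almost every $t$.

Fix a path $h$ with $\|h\|_*\le r$, and set $G=\psi(y+h)-\psi(y)-\psi'(y)h$. This is a Lipschitz function of time with $|G|\le\Gamma r^2/2$. Differentiating it gives
$$\dot y\,\rho_\psi(y,h)=\dot G-\big(\psi'(y+h)-\psi'(y)\big)\dot h, \tag{D.1}$$
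and the last term is at most $\Gamma r^2$ in absolute value.

For $\theta>0$, let $w(v)=v/(v^2+\theta^2)$. Then $|w|\le1/(2\theta)$ and $|w'(v)|\le1/(v^2+\theta^2)$. Split
$$\rho_\psi=\frac{\theta^2}{\dot y^2+\theta^2}\,\rho_\psi+w(\dot y)\,\dot y\,\rho_\psi .$$
Insert (D.1) in the second term and integrate $w(\dot y)\dot G$ by parts. For every $t\le\tau$,
$$\Big|\int_0^t\rho_\psi\,dt'\Big|\le\frac{\Gamma r^2}\theta+\int_0^\tau\frac{P\theta^2+\Gamma r^2|\ddot y|}{\dot y^2+\theta^2}\,dt' .$$
The right side depends on neither $h$ nor $t$.

By stationarity, at each time $\dot y$ is standard Gaussian and independent of $\ddot y=-\langle z,\nabla f(\bar q)\rangle$. Moreover,
$$\mathbb E\,\ddot y^2=\mathbb E_\pi[z^\top\nabla^2f\,z]\le1,\qquad\mathbb E\,\frac1{\dot y^2+\theta^2}\le\frac2\theta .$$
The expected supremum is thus at most $C(P\theta+\Gamma r^2/\theta)$. Taking $\theta=r\sqrt{\Gamma/P}$ completes the proof. □

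### D.4. Proof of Lemma B.2

If $b>1$, the obvious coupling gives $\mathcal W_2\le b\le b^2$.

If $b\le1$, let $X'$ be an independent copy of $X$. Since $e^v\le1+v+v^2$ on $[-1,1]$ and $\mathbb E\langle X,X'\rangle=0$,
$$\chi^2\big(\operatorname{Law}(Z+X)\,\|\,N(0,I)\big)=\mathbb Ee^{\langle X,X'\rangle}-1\le b^4 .$$
Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\|N(0,I))$. Combining it with $\mathrm{KL}\le\chi^2$ proves the claim. □

### D.5. Proof of Lemma C.1

The successive values of $S$ form a martingale. While SG is in use, its increments have magnitude between $c\sigma\eta$ and $\sigma\eta/2$. It therefore stops before crossing a lattice point, and its total displacement is at most $2\pi\ell$.

Let $N$ be the number of SG calls. Orthogonality of martingale increments gives $c^2\sigma^2\eta^2\,\mathbb EN\le(2\pi\ell)^2$. If the final $S$ is farther than $\sigma\eta$ from $\mathcal Z$, then every call with $t_j\le\tau/4$ used SG, so $N\ge c/\eta$. By Markov's inequality, this has probability at most $C\ell^2/(\sigma^2\eta)=C\ell^2/\delta^2$. □
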